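# THE LIMITS OF BOOSTING FOR PURE PIXEL IDENTIFICATION: SHARP WORST-CASE EXPONENTS FOR SD-ReOMP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SD-ReOMP is a greedy pure pixel algorithm that merges the $L$ pixels of a hyperspectral image into one random linear combination and applies orthogonal matching pursuit to it. Without noise, one run suffices. With noise, it has been proposed to *boost* the algorithm by repeating it. We determine the worst-case number of runs needed for exact identification, up to constant and logarithmic factors, in two noise regimes. The numbers of bands and endmembers, $M\ge N\ge2$, are fixed. The noise has norm at most $\epsilon$ per pixel, mixed pixels are bounded away from purity, and the weights are chosen independently of the data. For $\epsilon$ below a small multiple of $L^{-1/4}$, the number of runs is $\max\{1,\epsilon\sqrt L\}^{\lfloor 2(N-1)/3\rfloor}$. For small fixed $\epsilon>0$, it is $L^{\min\{\lfloor 2M/3\rfloor/2,\,N-1\}}$. The lower bounds hold for every distribution of the weights, and one heavy-tailed distribution attains both. For Gaussian weights the two exponents are $N-1$ and $(M-1)/2$.

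## 1. INTRODUCTION

Each pixel of a hyperspectral image records a spectrum. In the linear mixing model, this spectrum is a convex combination of a few material signatures, called endmembers [1]. If every material fills some pixel on its own, unmixing reduces to locating these pure pixels. Standard methods for this task include the successive projections algorithm (SPA) [2] and vertex component analysis (VCA) [3].

Fu *et al.* [4] derived such methods from a sparse regression model in which the data serve as their own dictionary. One of their algorithms, self-dictionary reduced orthogonal matching pursuit (SD-ReOMP), follows the reduce-and-boost scheme of Mishali and Eldar [5] and resembles VCA. They proved that it identifies the pure pixels of noiseless data with probability one, for every absolutely continuous distribution of its random weights. They also reported that keeping the best of several runs helps empirically under noise. The later noise analysis in [6] covers SPA but not SD-ReOMP.

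This paper asks how far boosting can extend the noiseless guarantee, even with the best possible distribution of the weights. We consider exact identification under bounded noise, with mixed pixels bounded away from purity. We construct well-conditioned scenes on which every data-independent choice of weights is likely to fail. For $N\ge3$ endmembers and $L$ pixels, $T$ runs can then tolerate noise of order at most $T^{1/\lfloor2(N-1)/3\rfloor}/\sqrt L$. At a fixed noise level, and with at least $3N-3$ bands, the number of runs must be of order $L^{N-1}$. We then show that our exponents are attained at low noise and at small fixed noise, respectively. The distribution of the weights, which is immaterial without noise, turns out to change the exponents.

## 2. REVIEW OF SD-ReOMP

### 2.1. Signal Model

Fix $M\ge N\ge2$, a matrix $A=[a_1,\dots,a_N]\in\mathbb R^{M\times N}$ of full column rank, and $\delta\in(0,1/2]$. A *scene* with noise level $\epsilon>0$ consists of pixels

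$$x[n]=As[n]+v[n],\qquad n=1,\dots,L,$$

where $s[n]\ge0$, $\mathbf 1^Ts[n]=1$ and $\|v[n]\|\le\epsilon$. In matrix form, $X=AS+V$. Pixel $n$ is *pure* if $s[n]$ is a standard unit vector. We require every endmember to have a pure pixel, and every non-pure pixel to have all abundances at most $1-\delta$. The same kind of gap is used for exact recovery in [6].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and

$$\lambda=\epsilon\sqrt L,\qquad\langle t\rangle=\max\{1,t\}.$$

The letters $c,C$ denote positive constants that depend only on $A$ and $\delta$ and may change between occurrences.

### 2.2. Reduction and Boosting

Given $\eta\in\mathbb R^M$, the *run from $\eta$* sets $r^{(0)}=\eta$ and computes, for $k=1,\dots,N$,

$$\hat n_k\in\arg\max_n|x[n]^Tr^{(k-1)}|,\qquad r^{(k)}=P^\perp_{[x[\hat n_1],\dots,x[\hat n_k]]}\,\eta .$$

Here $P^\perp$ is the orthogonal complement projector, and we call $|x[n]^Tr^{(k-1)}|$ the *score* of pixel $n$. The run *succeeds* if it selects one pure pixel of each endmember. A step at which all scores vanish counts as a failure. Other ties may be broken by any rule.

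SD-ReOMP draws a reduction vector $\xi\in\mathbb R^L$ and performs the run from $\eta=X\xi$. Boosting does this for $T$ vectors $\xi$, chosen independently of $X$, and keeps the best output.

For small $\epsilon$, a correct output is easy to recognize. If the selected pixels $\hat A$ have abundance matrix $\hat S$, then

$$\det(\hat A^T\hat A)=\det(A^TA)\det(\hat S)^2+O(\epsilon).$$

The factor $\det(\hat S)^2$ is $1$ for a correct output. Otherwise it is at most $1-\delta$, because $\hat S$ has a repeated column or Hadamard's inequality applies with a non-pure column. Keeping the output of largest volume therefore works whenever some run succeeds, and it suffices to study the success probability of one run.

## 3. THE NUMBER OF RUNS NEEDED UNDER NOISE

Our results involve the two integers

$$\alpha=\lfloor 2(N-1)/3\rfloor,\qquad \beta=\min\{\lfloor 2M/3\rfloor,\ 2N-2\}.$$

### 3.1. A Lower Bound for Every Reduction

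Can a well-chosen distribution of $\xi$ make a few runs sufficient on all scenes? The following theorem rules this out.

**Theorem 1** *For each bound below there is a nonnegative $A\in\mathbb R^{M\times N}$, with condition number less than $10$, that has the following property. For all $\epsilon\in(0,1]$ and $L\ge C$, there is a random scene such that, for every fixed $\xi\in\mathbb R^L$, the run from $X\xi$ succeeds with probability at most*

$$\text{(a)}\quad C(\epsilon\sqrt L)^{-\alpha},\qquad\qquad\text{(b)}\quad C(\epsilon^2\sqrt L)^{-\beta}.$$

*The constants depend only on $M$ and $N$.*

Now let $\xi_1,\dots,\xi_T$ have any joint distribution that is independent of the data. By a union bound and averaging, there is a fixed scene on which the probability that some run succeeds is at most $T$ times the bound in Theorem 1. Success with probability $1/2$ on all scenes thus requires $T\ge c\lambda^\alpha$ in case (a), and $T\ge c(\epsilon^2\sqrt L)^\beta$ in case (b).

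We build the scenes from *cells*. A cell is a set of bands together with endmembers supported on them. Different cells use disjoint bands, and we identify each band with its standard unit vector. There are two kinds of cell.

- A *paired cell* has bands $f_+,f_-,b_1,\dots,b_j,z_1,\dots,z_l$, where $j,l\ge0$. Its endmembers are $b_1,\dots,b_j$ and $a_\pm=f_\pm+2\sum_ib_i$. Put $m=(a_++a_-)/2$, $f=f_+-f_-$ and $U=[m,b_1,\dots,b_j,z_1,\dots,z_l]$. Its *decoys* are the pixels $(1+\epsilon/\|m\|)m$ and $m\pm\epsilon z_i$.
- A *single cell* has bands $f,z_1,\dots,z_l$ and the one endmember $f$. Put $U=[z_1,\dots,z_l]$. Its decoys are $m_1\pm\epsilon z_i$. Here $m_1$ is the vector $m$ of the first cell, which will always be paired.

Each decoy is an equal mixture of two endmembers plus noise of norm $\epsilon$. In both kinds of cell, $U^Tf=0$ and $U$ has full column rank. Its number of columns, denoted by $d$, is one less than the number of bands in the cell.

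**Lemma 1** *Suppose that every endmember belongs to a cell, all pure pixels are noiseless, and all decoys are present. If $\epsilon\le1$ and the run from $\eta$ succeeds, then in every cell*

$$f^T\eta\ne0\qquad\text{and}\qquad\|U^T\eta\|_\infty\le C|f^T\eta|/\epsilon. \tag{1}$$

*Proof:* Put $\phi=f^T\eta$. Selecting an endmember changes the residual only on the bands of its own cell.

In a single cell, $f$ has score $|\phi|>0$ when it is selected. At that step one of the decoys $m_1\pm\epsilon z_i$ has score at least $\epsilon|z_i^T\eta|$. This gives (1).

In a paired cell, let $k$ be the first step at which $a_+$ or $a_-$ is selected, and put $\mu_t=m^Tr^{(t)}$. For $t<k$, the residual $r^{(t)}$ agrees with $\eta$ on this cell, except that the coordinates of the selected $b_i$ are zero. Since $a_\pm=m\pm f/2$, the winning score at step $k$ is $\omega=|\mu_{k-1}|+|\phi|/2$. Comparison with the decoys gives

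$$|\mu_{k-1}|\le\frac{\|m\|\,|\phi|}{2\epsilon},\qquad|z_i^T\eta|\le\frac{|\phi|}{2\epsilon}.$$

Hence $0<\omega\le C|\phi|/\epsilon$. Every $b_i$ not selected before step $k$ satisfies $|b_i^T\eta|\le\omega$.

Suppose that $b_i$ is selected at step $t<k$. Comparison with the first decoy gives $|\mu_{t-1}|\le|b_i^T\eta|$. Since $\mu_t=\mu_{t-1}-2b_i^T\eta$, we obtain

$$|\mu_t|\ge|b_i^T\eta|\ge|\mu_{t-1}|.$$

At all other steps $t<k$ we have $\mu_t=\mu_{t-1}$. Therefore $|m^T\eta|=|\mu_0|$ and all these values $|b_i^T\eta|$ are at most $|\mu_{k-1}|\le\omega$. □

We also use Ball's cube slicing theorem [7] in the following form. If $t_1,\dots,t_p$ are independent and uniform on an interval of length $\theta$, and $y\in\mathbb R^p$ is nonzero, then $\sum_ny_nt_n$ has density at most $\sqrt2/(\theta\|y\|)$.

*Proof of Theorem 1:* We first choose the cells.

For (a), we may assume $N\ge3$, since otherwise $\alpha=0$. Split the first $N-1$ bands into cells of size three, except possibly a smaller last one, and use no bands of type $z$. Band $N$ forms one more single cell, whose endmember we call $a_0$. The values of $d$ sum to $N-1-\lceil(N-1)/3\rceil=\alpha$.

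For (b), split the first $M'=\min\{M,3N-3\}$ bands into groups of the same sizes, that is, three each except possibly the last. Since $\lceil M'/3\rceil+1\le N\le M'$, we can distribute $N$ endmembers so that every group gets at least one, the first gets at least two, and none gets more than its size. Groups with one endmember become single cells, and the others become paired cells. The values of $d$ sum to $\lfloor2M'/3\rfloor=\beta$.

In both cases every cell has $d\le2$. The singular values of $A$ belong to $\{1,\sqrt3\pm\sqrt2\}$, so its condition number is at most $5+2\sqrt6<10$.

Next we draw the scene. Give each cell with $d\ge1$ its own block of $\ell=\lfloor L/(4N)\rfloor$ *slots*, each consisting of two pixel positions. Choose one slot $\nu$ of the block uniformly. Place the pure pixels $a_+,a_-$ there if the cell is paired, and the pixels $f,m_1$ if it is single. Fill every other position $n$ of the block with

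$$\begin{aligned}
\text{(a)}\quad&x[n]=(1-\mathbf 1^Tt_n)a_0+Ut_n,&&t_n\text{ uniform on }[\tfrac1{2d},\tfrac1d]^d,\\
\text{(b)}\quad&x[n]=m_1+Ut_n,&&t_n\text{ uniform on }[0,\tfrac\epsilon4]^d.
\end{aligned}$$

All choices are independent. In (a) these pixels are noiseless mixtures. In (b) the term $Ut_n$ is noise, and its norm is at most $\epsilon$ because $\|m\|\le3$.

At least $L/2$ positions remain. They hold the decoys, the remaining pure pixels without noise, and copies of $m_1$. Every non-pure pixel has all abundances at most $1/2$, so this is a scene for every $\delta\le1/2$.

Fix $\xi$, let $\eta=X\xi$, and condition on all the chosen slots. Consider a cell with $d\ge1$. Let $\xi_\nu$ be the restriction of $\xi$ to its chosen slot, and $\xi'$ the restriction to the rest of its block. All pixels outside the slot are orthogonal to $f$. Thus $f^T\eta$ is now fixed, and

$$|f^T\eta|\le\sqrt2\,\|\xi_\nu\|.$$

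If $\xi$ vanishes on the whole block, the run fails by Lemma 1. Otherwise define

$$\pi_\nu=\frac{\|\xi_\nu\|^2}{\|\xi_\nu\|^2+\|\xi'\|^2}.$$

The vector $U^T\eta$ equals a fixed vector plus $U^TU\sum_n\xi_nt_n$, where the sum is over the rest of this block. If $\xi'\neq0$, Ball's theorem bounds its density by $C(\theta\|\xi'\|)^{-d}$, where we may take $\theta=1/4$ in (a) and $\theta=\epsilon/4$ in (b). It follows that (1) has conditional probability at most

$$\left(\frac{C\pi_\nu}{\epsilon^2\theta^2}\right)^{d/2}. \tag{2}$$

Indeed, if $\pi_\nu\le1/2$, then $\|\xi_\nu\|^2/\|\xi'\|^2\le2\pi_\nu$, and we multiply the density bound by the volume of the cube in (1). If $\pi_\nu>1/2$, the bound (2) is trivial for $C\ge2$.

Given the slots, the events (1) for different cells depend on disjoint sets of variables $t_n$, so the bounds (2) multiply. Each factor depends only on its own slot, and the slots are independent. Finally, $\mathbb E\pi_\nu=1/\ell$, and $d\le2$ allows Jensen's inequality: $\mathbb E\pi_\nu^{d/2}\le\ell^{-d/2}$. The success probability is therefore at most $C(\epsilon\theta\sqrt L)^{-\sum d}$, which proves both claims. □

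### 3.2. A Heavy-Tailed Reduction That Attains the Bound

The construction suggests two ways for a run to succeed. A direction shared by many pixels can cancel by chance, with probability about $L^{-1/2}$. Alternatively, a rare pixel can receive a very large weight, with probability about $L^{-1}$. The two costs balance when there are two shared directions for each rare one, which explains the ratio $2/3$. Algorithm 1 exploits both possibilities. Its output is absolutely continuous, and it depends only on $L$.

---

**Algorithm 1: Heavy-tailed reduction vector**

1. Draw $w\in\{1,2,4,\dots\}$ with $\mathrm{Prob}\{w=2^i\}=1/((i+1)(i+2))$.
2. For each $n$, set $\zeta_n=g_n+w\chi_ng_n'$. Here $g_n,g_n'$ are standard normal, $\chi_n$ is Bernoulli with mean $w^{-2}$, and all are independent given $w$.
3. With probability $1/2$, output $\xi=\zeta$. Otherwise output $\xi=\zeta-(1-L^{-1/4})(\mathbf 1^T\zeta/L)\mathbf 1$.

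---

**Theorem 2** *For every $A$ and $\delta$ there is an $\epsilon_0>0$ with the following property. On every scene with $L\ge M$, SD-ReOMP with $\xi$ from Algorithm 1 succeeds with probability at least*

$$\text{(a)}\quad\frac{c\,\langle\lambda\rangle^{-\alpha}}{\log^2(2\langle\lambda\rangle)}\quad\text{if }\epsilon\le\epsilon_0L^{-1/4},\qquad\qquad\text{(b)}\quad\frac{c\,L^{-\beta/2}}{\log^2L}\quad\text{if }\epsilon\le\epsilon_0.$$

The proof needs some notation and three lemmas. We assume $\epsilon\le\epsilon_0\le1$ and decrease $\epsilon_0$ when necessary. Let $\mathcal A$ be the range of $A$, and $\Pi$ the orthogonal projector onto it. We have $\|X\|\le C\sqrt L$ and $\|V\|\le\lambda$.

Put $c_0=\min\{1,\sigma_{\min}(A)/(4\sqrt N)\}$. If $J_0$ indexes one pure pixel of each endmember, then

$$\max_{n\in J_0}|h^Tx[n]|\ge2c_0\|h\|\qquad\text{for all }h\in\mathcal A. \tag{3}$$

Let $h_0\in\mathcal A$ satisfy $A^Th_0=\mathbf 1$. Then, entrywise,

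$$X^Th_0=\mathbf 1+V^Th_0\ge\tfrac12\mathbf 1. \tag{4}$$

The first lemma is a quantitative form of the noiseless argument in [4].

**Lemma 2** *There are a constant $C_0$ and a finite set $\mathcal H\subset\mathcal A$ of unit vectors, depending only on $A$ and $\delta$, such that the run from $\eta$ succeeds whenever $|h^T\eta|>C_0\epsilon\|\eta\|$ for all $h\in\mathcal H$.*

*Proof:* For $I\subsetneq\{1,\dots,N\}$, let $P_I$ project onto the orthogonal complement of $\{a_i:i\in I\}$. Let $\mathcal H$ consist of the normalized vectors $P_Ia_i$ and $P_I(a_i\pm a_j)$, over all $I$ and distinct $i,j\notin I$.

Suppose that the pixels selected so far are pure pixels of the endmembers in $I$, one each. The current projector then differs from $P_I$ by at most $C\epsilon$ in norm. With $y_i=\eta^TP_Ia_i$, the score of pixel $n$ is within $C\epsilon\|\eta\|$ of $|y^Ts[n]|$.

Let $i^*$ maximize $|y_i|$. We have $y_i=0$ for $i\in I$, and $\bigl||y_i|-|y_j|\bigr|=\min_\pm|y_i\pm y_j|$. The hypothesis therefore gives $i^*\notin I$ and

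$$\Delta:=|y_{i^*}|-\max_{i\ne i^*}|y_i|>cC_0\epsilon\|\eta\|.$$

A pixel that is not a pure pixel of $i^*$ has $s_{i^*}[n]\le1-\delta$, so $|y^Ts[n]|\le|y_{i^*}|-\delta\Delta$. For large $C_0$, the next selection is thus a pure pixel of $i^*$, with positive score. Induction completes the proof. □

In the next two lemmas, $w\ge1$ is fixed and $Y$ is an $M\times L$ matrix. Let $q_1,\dots,q_M$ be orthonormal vectors whose span contains the row space of $Y$. Given $\tau_1,\dots,\tau_M\in(0,1]$ and a set $J$ of at most $N$ column indices, define

$$G=[\tau_1Yq_1,\dots,\tau_MYq_M],\qquad F=[G,\ wY_J].$$

**Lemma 3** *There is a constant $C_1$ with the following property. Suppose that*

$$\|F^Th\|\ge C_1\epsilon\|F\|>0\qquad\text{for all unit }h\in\mathcal A. \tag{5}$$

*If $\zeta$ is drawn as in Step 2 of Algorithm 1, then the run from $Y\zeta$ succeeds with probability at least $c\,w^{-2|J|}\prod_i\tau_i$.*

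*Proof:* With probability $w^{-2|J|}$, we have $\chi_n=1$ for all $n\in J$. Let $\zeta'$ have entries $w\chi_ng_n'$ outside $J$ and zero on $J$. Then $\mathbb E(q_i^T\zeta')^2\le1$. By Markov's inequality, the independent event $\sum_i(q_i^T\zeta')^2\le2M$ has probability at least $1/2$.

Condition on both events and on $\zeta'$. Then

$$Y\zeta=\sum_{i=1}^M\bigl(q_i^T(g+\zeta')\bigr)Yq_i+wY_Jg_J'.$$

The $K=M+|J|$ coefficients are independent normal variables with variance one and means bounded by $\sqrt{2M}$ in absolute value. Hence $Y\zeta=Ft$, where $t$ has density at least $c\prod_i\tau_i$ on $[-1,1]^K$.

It remains to show that the run from $Ft$ succeeds on at least half of this cube. Let $t$ be uniform on it, so that $\|Ft\|\le\sqrt K\|F\|$. For $h\in\mathcal H$, some entry of $F^Th$ has magnitude at least $\|F^Th\|/\sqrt K$. Conditioning on all other coordinates of $t$ and using (5), we get

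$$\mathrm{Prob}\{|h^TFt|\le C_0\epsilon\sqrt K\|F\|\}\le C_0K/C_1.$$

Take $C_1=4MC_0|\mathcal H|$ and apply a union bound and Lemma 2. □

**Lemma 4** *Let $\kappa\in(0,1]$ be a constant. View $\Pi G$ as a map into $\mathcal A$, and let $W$ be the span of its left singular vectors with singular value less than $\kappa w$. Suppose that the columns of $Y$ have norm at most $C$, and that $\|Y^Th\|_\infty\ge c_0\|h\|$ on $W$. Then there is a set $J$ with $|J|=\dim W$ such that $\|F^Th\|\ge cw$ for all unit $h\in\mathcal A$.*

*Proof:* The projections of the columns of $Y$ onto $W$ span $W$. Let $J$ index a basis of largest volume among them. By Cramer's rule, every projected column has coefficients in $[-1,1]$ in this basis. Hence $\|Y_J^Th\|\ge c_0\|h\|/N$ on $W$.

Write a unit $h\in\mathcal A$ as $h_1+h_2$, with $h_1\in W$ and $h_2\perp W$. Then

$$\|G^Th\|\ge\kappa w\|h_2\|,\qquad\|wY_J^Th\|\ge w\bigl(c_0\|h_1\|/N-C\|h_2\|\bigr).$$

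The second bound suffices when $\|h_2\|$ is below a small constant, and the first suffices otherwise. □

*Proof of Theorem 2:* Algorithm 1 draws a given power of two $w$, and takes a given branch of Step 3, with probability at least $c/\log^2(2w)$. For each scene we exhibit a good value of $w$.

We begin with (b), using the branch $\xi=\zeta$ and $Y=X$. Take a singular value decomposition $X=\sum_{i\le M}\sigma_iu_iq_i^T$, with decreasing $\sigma_i$, and set $\tau_i=\min\{1,w/\sigma_i\}$. (Here and below, $\tau_i=1$ if $\sigma_i=0$.) By (3), Lemma 4 applies. Since $\|F\|\le Cw$, condition (5) holds for small $\epsilon_0$. By Lemma 3, the conditional success probability is at least

$$c\,w^{-2\dim W}\prod_i\tau_i. \tag{6}$$

If $\beta=2N-2$, let $w$ be the largest power of two not exceeding $\sqrt L$. All $\tau_i$ are then at least $c$, and (4) gives $\|G^Th_0\|\ge cw$. For a small constant $\kappa$, it follows that $\dim W\le N-1$. Thus (6) is at least $cL^{-(N-1)}$.

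Otherwise $\beta=\lfloor2M/3\rfloor$. Take $\kappa=1$, and let $w$ be the largest power of two not exceeding $\langle\sigma_{\beta+1}\rangle$. Then $w\le C\sqrt L$ and $\prod_i\tau_i\ge c(w/\sqrt L)^\beta$. If $w>1$, we have $\|G^Th\|\ge w\|h\|$ on the span of $u_1,\dots,u_{\beta+1}$. This span therefore meets $W$ only at zero, and

$$\dim W\le M-\beta-1\le\beta/2.$$

So $w^{-2\dim W}\ge w^{-\beta}$, which also holds when $w=1$. Again (6) is at least $cL^{-\beta/2}$, and (b) follows.

For (a), put $\Lambda=L^{1/4}$, $e=\mathbf 1/\sqrt L$ and $\bar x=X\mathbf 1/L$. The assumption on $\epsilon$ gives

$$\lambda\le\epsilon_0\Lambda,\qquad1/\epsilon\ge\Lambda/\epsilon_0. \tag{7}$$

In the second branch of Step 3 we have $X\xi=Y\zeta$, where

$$Y=X\bigl(I-(1-\Lambda^{-1})ee^T\bigr)=X-(1-\Lambda^{-1})\bar x\mathbf 1^T.$$

The columns of $Y$ have norm at most $C$, and $\|(I-\Pi)Y\|\le\lambda$. Using (4), we also have

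$$Ye=\Lambda\bar x,\qquad\|Y^Th_0\|\le\Lambda+\|h_0\|\lambda\le C\Lambda,\qquad h_0^TYe\ge\Lambda/2. \tag{8}$$

Now take a singular value decomposition $\Pi Y=\sum_{i\le N}\sigma_iu_iq_i^T$, with $u_i\in\mathcal A$ and decreasing $\sigma_i$. Extend the $q_i$ to $M$ orthonormal vectors whose span contains the row space of $Y$.

We claim that some $\sigma_i$ lies in $[\Lambda/C_2,C_2\Lambda]$, for a constant $C_2$. Consider

$$h_0^TYe=\sum_{i\le N}\sigma_i(h_0^Tu_i)(q_i^Te).$$

By the Cauchy–Schwarz inequality, the terms with $\sigma_i<\Lambda/C_2$ contribute at most $\|h_0\|\Lambda/C_2$. Those with $\sigma_i>C_2\Lambda$ contribute at most $\|Y^Th_0\|\,\|Ye\|/(C_2\Lambda)\le C\Lambda/C_2$. For large $C_2$, the two contributions total less than $\Lambda/2$. By (8), another term must be present, which proves the claim.

Note that $\alpha+2\le N$. Let $w$ be the largest power of two not exceeding $\langle\min\{\lambda,\sigma_{\alpha+2}\}\rangle$. Put $\rho=\gamma w/\epsilon$, where the constant $\gamma$ is fixed below. We take $\epsilon_0\le\min\{\gamma,1/C_2\}$, so that (7) gives

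$$w\le\langle\lambda\rangle\le\Lambda\le\rho.$$

Set $\tau_i=\min\{1,\rho/\sigma_i\}$ for $i\le N$, and $\tau_i=1$ for $i>N$. Then $\|F\|\le C\rho$. With $\kappa=c_0$, the space $W$ is spanned by the $u_i$ with $\sigma_i<c_0w$. For unit $h\in W$, (8) gives

$$\Lambda|h^T\bar x|\le\|Y^Th\|\le c_0w\le c_0\Lambda.$$

Together with (3), this yields $\|Y^Th\|_\infty\ge c_0$. Lemma 4 now gives $\|F^Th\|\ge cw$ for all unit $h\in\mathcal A$, while $\epsilon\|F\|\le C\gamma w$. Neither constant depends on $\gamma$. We fix $\gamma$ small enough for (5), and the conditional success probability is again at least (6).

It remains to evaluate (6). If $w>1$, then $\sigma_{\alpha+2}\ge w$, so $\dim W\le N-\alpha-2\le\alpha/2$. Hence $w^{-2\dim W}\ge w^{-\alpha}$ in all cases. Since $\sigma_i\le C\sqrt L$, every $\tau_i$ is at least $cw/\langle\lambda\rangle$. Moreover, $\tau_i\ge c$ for $i>\alpha$, as two cases show.

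- If $\sigma_{\alpha+2}\ge\lambda$, then $w>\langle\lambda\rangle/2$, and the preceding bound suffices.
- If $\sigma_{\alpha+2}<\lambda$, then $\sigma_{\alpha+2}<\Lambda/C_2$. The singular value in the claim has index at most $\alpha+1$, so $\sigma_{\alpha+1}\le C_2\Lambda\le C_2\rho$.

Thus (6) is at least $cw^{-\alpha}(w/\langle\lambda\rangle)^\alpha=c\langle\lambda\rangle^{-\alpha}$. Since $w\le\langle\lambda\rangle$, part (a) follows. □

### 3.3. The Gaussian Reduction

The example distribution suggested in [4] is the Gaussian. For this choice we obtain the worst-case success probability at all small noise levels, without logarithmic loss. Define

$$p(\epsilon,L)=\langle\epsilon\sqrt L\rangle^{-(N-1)}\,\langle\epsilon^2\sqrt L\rangle^{-(M-N)}.$$

**Theorem 3** *Let $\xi$ be standard Gaussian. For every $A$ and $\delta$ there is an $\epsilon_0>0$ such that SD-ReOMP succeeds with probability at least $c\,p(\epsilon,L)$ on every scene with $\epsilon\le\epsilon_0$ and $L\ge M$. Conversely, there is a nonnegative $A\in\mathbb R^{M\times N}$ such that, for all $\epsilon\in(0,1]$ and $L\ge C$, some scene has success probability at most $C\,p(\epsilon,L)$.*

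*Proof of Theorem 3:* For the first claim, apply Lemma 3 with $w=1$, $Y=X$ and $J=J_0$. Then $\zeta$ is a multiple of a standard Gaussian vector, and scaling does not affect the run. Let $\sigma_1\ge\dots\ge\sigma_M$ and $q_1,\dots,q_M$ be the singular values and right singular vectors of $X$.

Suppose that $\sigma_N\ge C_3\lambda$, where $C_3$ is a large constant. Take all $\tau_i=1$. For unit $h\in\mathcal A$,

$$\|F^Th\|\ge\|X^Th\|\ge\sigma_N(AS)-\lambda\ge(C_3-2)\epsilon\sqrt L.$$

Since $\|F\|\le C\sqrt L$, condition (5) holds and the success probability is at least $c$.

If $\sigma_N<C_3\lambda$, put $\rho=\gamma\langle\sigma_M\rangle/\epsilon$ and $\tau_i=\min\{1,\rho/\sigma_i\}$, and take $\epsilon_0\le\gamma$. Then $\|F\|\le C\rho$. By (3), $\|F^Th\|\ge\max\{\sigma_M,2c_0\}$ for unit $h\in\mathcal A$. Thus (5) holds for a small constant $\gamma$. We have $\tau_i\ge c/\langle\lambda\rangle$ for $i<N$, $\tau_i\ge c/\langle\epsilon\lambda\rangle$ for $N\le i<M$, and $\tau_M=1$. Their product is at least $c\,p(\epsilon,L)$.

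For the converse, use one paired cell with $j=N-2$ and $l=M-N$. The scene contains one noiseless pure pixel per endmember, the decoys, and $\ell=\lfloor L/(2M)\rfloor$ copies of each of the $M-1$ pixels

$$m,\qquad(m+b_i)/2,\qquad m+\epsilon z_i.$$

Fill any remaining positions with $m$. The $M-1$ groups of copies contribute $\sqrt\ell\,UDg$ to $\eta$. Here $g$ is standard Gaussian, and $D$ is upper triangular with diagonal entries $1$, then $N-2$ entries $1/2$, then $M-N$ entries $\epsilon$. These groups do not affect $f^T\eta$, which is normal with mean zero and variance two.

Given all other weights, $U^T\eta$ has density at most $CL^{-(M-1)/2}\epsilon^{-(M-N)}$. Integrating over the cube in (1) and averaging over $f^T\eta$ bounds the success probability by

$$C\lambda^{-(N-1)}(\epsilon\lambda)^{-(M-N)}.$$

Using only the first $N-1$ groups and the first $N-1$ columns of $U$ gives the bound $C\lambda^{-(N-1)}$ in the same way. The minimum of these two bounds and $1$ is at most $C\,p(\epsilon,L)$. □

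## 4. CONNECTION TO EXISTING ALGORITHMS AND RESULTS

The table lists the worst-case number of runs in the setting of Section 2. It omits constant factors, which may depend on $\epsilon$ in the last column, and the squared logarithms of Theorem 2.

| Method | $L^{-1/2}\le\epsilon\le\epsilon_0L^{-1/4}$ | Fixed $\epsilon\in(0,\epsilon_0]$ |
|---|---|---|
| SD-ReOMP, Gaussian $\xi$ | $(\epsilon\sqrt L)^{N-1}$ | $L^{(M-1)/2}$ |
| SD-ReOMP, best data-independent $\xi$ | $(\epsilon\sqrt L)^{\lfloor2(N-1)/3\rfloor}$ | $L^{\min\{\lfloor2M/3\rfloor/2,\,N-1\}}$ |
| Run from an isotropic $\eta$ | $1$ | $1$ |
| SPA | $1$ | $1$ |

The SPA row follows from the robustness theorem of Gillis and Vavasis [8], as shown in [6]. The tightness of the SPA error bounds is studied in [9]. The isotropic row follows from Lemma 2, since a standard Gaussian $\eta\in\mathbb R^M$ violates its hypothesis with probability at most $C\epsilon$.

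This places a limit on the resemblance between SD-ReOMP and VCA. Their selection steps have the same form, but VCA draws its directions isotropically in an estimated signal subspace. Drawing the direction as $X\xi$ introduces a dependence on $L$ that no data-independent distribution removes for $N\ge3$. When $M\ge3N-3$ and the noise level is fixed, the number of runs must be at least of the order of the number of $(N-1)$-element subsets of the pixels.

The closest earlier analysis of boosting that we know is that of van den Berg and Friedlander [10]. They count the sign patterns that reduce-and-boost can reach in noiseless $\ell_1$ recovery. Bhattacharyya and Kannan [11] prove probabilistic noise guarantees for isotropic random directions, and Nadisic *et al.* [12] observe that these apply to VCA. These results do not bound the number of runs of SD-ReOMP under noise.

Some ingredients of our proofs are borrowed. The decoys adapt the outward-shifted midpoints used in the experiments of [8]. Averaging over random scenes is Yao's method [13]. Sampling at geometrically spaced rates is familiar from streaming algorithms [14], and the largest-volume basis in Lemma 4 is a classical device.

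## 5. CONCLUSION AND DISCUSSION

We determined the worst-case exponents of boosted SD-ReOMP, over all data-independent reductions, at low noise and at small fixed noise. Gaussian weights have a suboptimal exponent in the first regime for every $N\ge2$, and in the second for every $M\ge4$.

The results concern exact identification under bounded, possibly adversarial, noise with $M$ and $N$ fixed. They do not describe typical behavior under white Gaussian noise. The exact logarithmic factors remain open, as does the optimal number of runs when $L^{-1/4}\ll\epsilon\ll1$.
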